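\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Cl}{\mathrm C}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\vv}{\mathbf v}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rint}[1]{\left]#1\right]}
\newcommand{\opint}[1]{\left]#1\right[}
\numberwithin{equation}{section}

\title[Optimal regularity between smooth bounds]{Optimal regularity of $k$-increasing functions between smooth bounds}
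\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A\le B$ be standardized $n$-variate functions of class $\Cl^{1,1}$ with a $k$-increasing function between them, where $2\le k\le n$. We determine how regular this function can be chosen. It can be chosen of class $\Cl^{1,1}$, and so with a bounded density, if $n=2$. It can be chosen Lipschitz if $k=2$, and H\"older continuous with exponent $1/2$ if $n=k=3$. None of these orders can be raised, even for $\Cl^\infty$ bounds (in the second case, for $n\ge3$). For every remaining pair $(n,k)$ there are $\Cl^\infty$ bounds which enclose $k$-increasing functions, but only discontinuous ones. As a consequence, the bounds of a coherent bivariate imprecise copula, when they are of class $\Cl^{1,1}$, are the envelopes of copulas with bounded densities.
\end{abstract}

\maketitle

\section{Introduction and motivation}

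A probability box expresses partial knowledge about a random vector through two pointwise bounds $A\le B$ on its distribution function. The consistency requirements of the theory of imprecise probabilities \cite{Wal91} were adapted to bivariate probability boxes in \cite{PVMM16} and to imprecise copulas in \cite{MMPV15}. A box avoids sure loss if it contains a distribution function, and it is coherent if its bounds are the envelopes of the distribution functions it contains.

Omladi\v{c} and Stopar \cite{OS20,OS22} characterized both properties for boxes bounded by quasi-copulas. Klement, Kokol Bukov\v{s}ek, Moj\v{s}kerc, Omladi\v{c}, Saminger-Platz and Stopar \cite{KKMOSS} extended the characterization to $k$-increasing functions between standardized bounds, assuming a condition on the discontinuities of one bound. Boxes arising from alternating sign matrices have since been studied in \cite{KPS26}.

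These results decide whether a box is empty. A user of the model also needs to know whether it contains a law of the kind being modeled, for instance one with continuous marginals or with a density. If it does not, then the assessments contradict that assumption although they avoid sure loss. One would hope that this happens only for irregular bounds. In one variable that is so, because $A$ itself belongs to the box. In several variables neither bound has to be $k$-increasing, and mollification or checkerboard approximation can leave the box wherever a function touches a bound. The existence of densities has been settled for special constraints, such as a prescribed diagonal section \cite{DJ08}, but we know of no such result for general boxes.

We solve this problem for smooth bounds and all $2\le k\le n$. The answer has four cases.
\begin{center}
\medskip
\begin{tabular}{l|l|l}
 & every non-empty box with & some non-empty box with\\
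 & $\Cl^{1,1}$ bounds has a member that is & $\Cl^\infty$ bounds has none that is\\ \hline
$n=k=2$ & of class $\Cl^{1,1}$ & of class $\Cl^2$\\
$n\ge3$, $k=2$ & Lipschitz & of class $\Cl^1$\\
$n=k=3$ & H\"older with exponent $1/2$ & H\"older with exponent $>1/2$\\
$n\ge4$, $k\ge3$ & (no regularity) & continuous
\end{tabular}
\medskip
\end{center}
Thus smooth assessments which avoid sure loss always allow a bounded density for two random variables. For three they always allow continuous marginals. For four they can force a marginal to have an atom.

The bivariate result is a constrained version of Ilmanen's lemma \cite{Ilm93,FZ10,Ber10}, which inserts a $\Cl^{1,1}$ function between a semiconvex and a semiconcave one. We use the envelopes of Lasry and Lions \cite{LL86}, as is done in \cite{Ber10}, and an estimate for convex envelopes in the spirit of \cite{KK01}. In addition we have to keep the function $2$-increasing and control it up to the boundary of the square. For $k=2$ the volume inequalities are preserved thanks to a theorem of Topkis \cite{Top78}; special features of two variables in this respect are known in parametric optimization \cite{CHH13}. The trivariate result needs a different method: we spread the mass as evenly as the bounds allow and estimate how much of it can be stuck. Two of the counterexamples encode linear equations in a table with prescribed zeros, using repeated doubling, a device familiar from the work of De Loera and Onn \cite{DO06}.

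The paper is organized as follows. Section~\ref{se:notions} collects the notions we need, and Section~\ref{se:main} states the main theorems. Regular members of a box are constructed in Section~\ref{se:two} for $k=2$ and in Section~\ref{se:three} for $n=k=3$. Section~\ref{se:examples} provides the counterexamples, and Section~\ref{se:proofs} assembles the proofs. Consequences for coherence are drawn in Section~\ref{se:coherence}.

\section{Notions and basic properties}\label{se:notions}

\subsection{On $k$-increasing functions}

We write $\II=[0,1]$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. \emph{Increasing} is meant in the weak sense, and \emph{smooth} means of class $\Cl^\infty$. The class $\Cl^{1,1}$ consists of the functions with Lipschitz gradient. Regularity on $\II^n$ is always understood up to the boundary. A function $F$ is \emph{$L$-Lipschitz} if $|F(\x)-F(\y)|\le L\sum_i|x_i-y_i|$.

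A \emph{$k$-box} $R$ is a product of $n$ compact intervals, exactly $k$ of which have positive length. The volume $V_F(R)$ is the alternating sum of the values of $F$ at the vertices of $R$, the top vertex having sign $+$. The function $F$ is \emph{$k$-increasing} if $V_F(R)\ge0$ for all $k$-boxes in its domain. The area of a $2$-box $R$ is denoted by $|R|$. A function on a cube is \emph{grounded} if it vanishes on the lower faces. A function on $\RR^n$ is grounded if it vanishes whenever some coordinate is below a fixed number.

\begin{definition}
A function $F\colon\II^n\to\II$ is \emph{standardized} if it is grounded and increasing and $F(\mathbf 1)=1$. Its \emph{marginals} are $F_i(t)=F(1,\dots,1,t,1,\dots,1)$, and it is a \emph{semicopula} if $F_i(t)=t$ for all $i$ and $t$. For standardized functions $A\le B$ we put
\[
\F_k(A,B)=\{C\colon\II^n\to\II\mid C\text{ is $k$-increasing and }A\le C\le B\}.
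\]
The pair $(A,B)$ \emph{$k$-avoids sure loss} if this set is non-empty. It is \emph{$k$-coherent} if, in addition, $A$ and $B$ are its pointwise infimum and supremum.
\end{definition}

If $A$ or $B$ is continuous, then by \cite[Theorem~3.1]{KKMOSS} the pair $k$-avoids sure loss if and only if
\begin{equation}\label{eq:L}
\sum_{\x}\max\{m(\x)A(\x),\,m(\x)B(\x)\}\ge0
\end{equation}
for every finite family of $k$-boxes, repetitions allowed. Here $m(\x)$ is the sum of the signs of $\x$ as a vertex of the boxes of the family.

The following elementary facts will be used without comment. A grounded $k$-increasing function is non-negative and $j$-increasing for all $j\le k$. Its increment in one variable is a grounded $(k-1)$-increasing function of the others. For $k\ge2$ it follows that
\begin{equation}\label{eq:marg}
|F(\x)-F(\y)|\le\sum_{i=1}^n|F_i(x_i)-F_i(y_i)|.
\end{equation}
A function on a product of intervals is $2$-increasing if and only if it is \emph{supermodular}, i.e., $F(\x\vee\y)+F(\x\wedge\y)\ge F(\x)+F(\y)$.

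\begin{lemma}[Topkis \cite{Top78}]\label{le:topkis}
Let $g$ be supermodular on a sublattice $X$ of $\RR^m\times\RR^l$. If the function $\x\mapsto\sup\{g(\x,\y)\mid(\x,\y)\in X\}$ is finite on the projection of $X$, then it is supermodular there.
\end{lemma}

\subsection{On semiconvex functions}

Put $\omega(\p)=\frac12|\p|^2$, with the Euclidean norm, and let $\lambda\ge0$. We call $F$ \emph{$\lambda$-semiconvex} if it is continuous and $F+\lambda\omega$ is convex, and \emph{$\lambda$-semiconcave} if $-F$ is $\lambda$-semiconvex. By Schwarz's criterion, a continuous function on an interval or a square is $\lambda$-semiconcave provided that
\begin{equation}\label{eq:schwarz}
F(\p+\vv)+F(\p-\vv)-2F(\p)\le(\lambda+o(1))|\vv|^2\qquad(\vv\to\mathbf0)
\end{equation}
at every interior point $\p$. A convex and $\lambda$-semiconcave function is of class $\Cl^{1,1}$, and the eigenvalues of its Hessian lie in $[0,\lambda]$ almost everywhere; see \cite[Section~3.3]{CS04}.

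For a bounded function $F$ on $\II^2$, let $\conv F$ be the supremum of its affine minorants. This function is continuous because the square is a polytope \cite[Theorem~10.2]{Roc70}. If $F$ is continuous, then $\conv F(\p)$ is the minimum of $\sum t_iF(\p_i)$ over all convex combinations $\p=\sum t_i\p_i$. In that case its restriction to a side of the square is the convex envelope of the restriction of $F$.

\section{Main theorems}\label{se:main}

The first theorem states the hypotheses actually needed in each case. Bounds of class $\Cl^{1,1}$ satisfy all of them for suitable $L$ and $\lambda$.

\begin{theorem}\label{th:pos}
Let $A\le B$ be standardized $n$-variate functions with $\F_k(A,B)\ne\emptyset$, and let $\lambda\ge0$.
\begin{itemize}
\item[\textup{(i)}] Let $n=k=2$. If $A$ is $\lambda$-semiconvex and $B$ is $\lambda$-semiconcave, then $\F_2(A,B)$ has a member of class $\Cl^{1,1}$ whose density is at most $12(1+\lambda)$. Moreover, every continuous member is a uniform limit of members of class $\Cl^{1,1}$.
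\item[\textup{(ii)}] Let $k=2\le n$. If $B$ is $L$-Lipschitz, then every member of $\F_2(A,B)$ lies below an $L$-Lipschitz member.
\item[\textup{(iii)}] Let $n=k=3$. If $A$ and $B$ are $L$-Lipschitz and $V_B(R)\le\lambda|R|$ for all $2$-boxes $R$, then some $C\in\F_3(A,B)$ satisfies
\[
|C(\x)-C(\y)|\le(240L+12\lambda)\sum_{i=1}^3|x_i-y_i|^{1/2}\qquad(\x,\y\in\II^3).
\]
\end{itemize}
\end{theorem}

Under these hypotheses, the inequalities \eqref{eq:L} therefore characterize the existence of a member with the stated regularity. The second theorem shows that smoother bounds do not improve the conclusions and that there is no further case.

\begin{theorem}\label{th:neg}
Let $2\le k\le n$. In each of the following cases there are smooth standardized $n$-variate functions $A\le B$ such that $\F_k(A,B)$ is non-empty and has the stated property.
\begin{itemize}
\item[\textup{(i)}] For $n=k=2$: no member has a continuous density.
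\item[\textup{(ii)}] For $n\ge3$: no member is of class $\Cl^1$.
\item[\textup{(iii)}] For $n=k=3$: no member is H\"older continuous with an exponent greater than $1/2$.
\item[\textup{(iv)}] For $n\ge4$ and $k\ge3$: no member is continuous.
\end{itemize}
In \textup{(i)} and \textup{(ii)} the bounds can be chosen to be semicopulas.
\end{theorem}

By \eqref{eq:marg}, the bounds in (iii) and (iv) cannot both be semicopulas. These two phenomena appear only in the generality introduced in \cite{KKMOSS}.

\section{Construction of regular functions for $k=2$}\label{se:two}

\subsection{A Lipschitz upper bound}

\begin{proposition}\label{pr:lip}
Let $C\in\F_2(A,B)$ and let $B$ be $L$-Lipschitz. Then
\[
\widehat C(\x)=\sup_{\x\le\y\le\mathbf1}\Bigl(C(\y)-L\sum_i(y_i-x_i)\Bigr)
\]
is an $L$-Lipschitz member of $\F_2(A,B)$ with $\widehat C\ge C$.
\end{proposition}

\begin{proof}
The pairs $(\x,\y)$ with $\x\le\y$ form a sublattice, so $\widehat C$ is $2$-increasing by Lemma~\ref{le:topkis}. Since $C(\y)\le B(\y)\le B(\x)+L\sum_i(y_i-x_i)$, we have $C\le\widehat C\le B$. Hence $\widehat C$ is grounded and therefore increasing. On the other hand, $\widehat C(\x)-L\sum_ix_i$ is the supremum of a fixed function over $[\x,\mathbf1]$, so it is decreasing. These two monotonicity properties give the Lipschitz condition.
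\end{proof}

\subsection{The bivariate case}

For a bounded function $F$ on $\II^2$ put
\[
\E^-_\lambda F=\conv(F+\lambda\omega)-\lambda\omega\qquad\text{and}\qquad\E^+_\lambda F=-\E^-_\lambda(-F).
\]
These are the greatest $\lambda$-semiconvex minorant and the least $\lambda$-semiconcave majorant of $F$.

\begin{lemma}\label{le:env}
If $F$ is $2$-increasing, then so are $\E^-_\lambda F$ and $\E^+_\lambda F$.
\end{lemma}

\begin{proof}
Adding a multiple of $\omega$ changes no volumes, so we may take $\lambda=0$. By Lemma~\ref{le:topkis}, the function $F^\circ(\z)=\sup_{\p\in\II^2}(F(\p)+\z\cdot\p)$ is supermodular on $\RR^2$. We have
\[
-\E_0^+F(\p)=\sup_{\z\in\RR^2}\bigl(\z\cdot\p-F^\circ(\z)\bigr).
\]
The expression in parentheses is supermodular in the variables $(z_1,-z_2,p_1,-p_2)$. By Lemma~\ref{le:topkis} again, $-\E_0^+F$ is supermodular in $(p_1,-p_2)$, which means that $\E_0^+F$ is $2$-increasing. Replacing $F(x,y)$ by $-F(x,1-y)$ preserves $2$-increasing functions and interchanges the two envelopes. This gives the claim for $\E^-_0F$.
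\end{proof}

Two envelopes do not suffice on the square. For instance, the convex envelope of $\min\{x,y\}$ is the singular copula $(x+y-1)_+$. We add a third envelope with a larger parameter.

\begin{proposition}\label{pr:biv}
Let $A$ be $\lambda$-semiconvex, let $B$ be $\lambda$-semiconcave, and let $C\in\F_2(A,B)$. Put $\Lambda=3\lambda+4$. Then $\widehat C=\E^-_\Lambda\E^+_\lambda\E^-_\lambda C$ belongs to $\F_2(A,B)$, is of class $\Cl^{1,1}$, and has density at most $12(1+\lambda)$.
\end{proposition}

\begin{proof}
Each of the three operators maps $\F_2(A,B)$ into itself, by its extremal property and Lemma~\ref{le:env}. Put $F=\E^+_\lambda\E^-_\lambda C$.

The concave envelope of a $2\lambda$-semiconvex function on an interval is again $2\lambda$-semiconvex. Indeed, at a contact point its second differences are at least those of the function, and near any other point it is affine, so Schwarz's criterion applies. Using this for $\E^-_\lambda C-\lambda\omega$, we see that $F$ is $\lambda$-semiconvex on each side of the square. Put
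\[
g=F+\Lambda\omega,\qquad h=\conv g,\qquad M=4\lambda+4,\qquad m=2\lambda+4.
\]
Then $g$ is $M$-semiconcave, $g-m\omega$ is convex on each side, and $\widehat C=h-\Lambda\omega$.

Fix an interior point $\p$ and an affine function $\ell$ supporting $h$ at $\p$. We claim that
\begin{equation}\label{eq:claim}
(h-\ell)(\p+\vv)\le(3M+o(1))|\vv|^2\qquad(\vv\to\mathbf0).
\end{equation}
Let $f=g-\ell\ge0$. If $f(\z)=0$ and $\z+\vv\in\II^2$, then $\z$ is a minimum point of $f$, and so
\begin{align}
f(\z+\vv)&\le\tfrac M2|\vv|^2&&\text{if $\z-t\vv\in\II^2$ for some $t>0$},\label{eq:up}\\
f(\z+\vv)&\ge\tfrac m2|\vv|^2&&\text{if $\z$ and $\z+\vv$ lie on the same side}.\label{eq:low}
\end{align}
The point $\p$ lies in the relative interior of the convex hull of one, two or three affinely independent zeros of $f$. For one zero, \eqref{eq:claim} follows from \eqref{eq:up}. For three, $h=\ell$ near $\p$. It remains to consider $\p=t\z+(1-t)\z'$ with $f(\z)=f(\z')=0$ and $\frac12\le t<1$.

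\emph{Case $1$: $\z$ is an interior point.} By convexity and \eqref{eq:up}, for small $\vv$,
\[
(h-\ell)(\p+\vv)\le tf(\z+\vv/t)\le M|\vv|^2.
\]

\emph{Case $2$: $\z$ is a corner.} We show that this is impossible. After a reflection we have $\z=\mathbf0$ and $\z'=(s_1,s_2)$, with $s=s_1+s_2>0$. Suppose that $s\le1$. By \eqref{eq:low}, the concave function $f-M\omega$ is at least $-\lambda s^2$ at $(s,0)$ and $(0,s)$, and hence at $\z'$. Thus $f(\z')\ge(M/4-\lambda)s^2>0$. Suppose that $s>1$. All $F$-volumes lie in $[0,1]$, so
\[
f(\z')\ge f(s_1,0)+f(0,s_2)-1\ge\tfrac m4s^2-1>0.
\]
Both conclusions contradict $f(\z')=0$.

\emph{Case $3$: $\z$ is an inner point of a side.} We may assume that $\z=(0,y)$ and $\z'=\z+(s_1,s_2)$ with $s_1>0$. If $s_1<1$, then \eqref{eq:low} at $\z$ and \eqref{eq:up} at $\z'$ give
\[
\tfrac m2s_2^2\le f(0,y+s_2)\le\tfrac M2s_1^2.
\]
Hence $s_2^2\le2s_1^2$, which is also true if $s_1=1$. We can therefore write $\vv=r(\z-\z')+(0,w)$ with $w^2\le3|\vv|^2$, where $r\to0$ as $\vv\to\mathbf0$. For small $\vv$,
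\[
\p+\vv=(t+r)\Bigl(\z+\frac{(0,w)}{t+r}\Bigr)+(1-t-r)\z'
\]
is a convex combination of points of the square. By \eqref{eq:up} we get $(h-\ell)(\p+\vv)\le Mw^2/(2(t+r))$, and \eqref{eq:claim} follows.

By \eqref{eq:claim} and \eqref{eq:schwarz}, the convex function $h$ is $6M$-semiconcave. So $h$ is of class $\Cl^{1,1}$ and the eigenvalues of its Hessian lie in $[0,6M]$. The off-diagonal entry of the Hessian, which is the density of $\widehat C$, is then at most $3M=12(1+\lambda)$.
\end{proof}

\section{Construction of a H\"older continuous function for $n=k=3$}\label{se:three}

Throughout this section we assume the hypotheses of Theorem~\ref{th:pos}(iii). Let $1/h$ be a positive integer and $\Gamma=\{0,h,2h,\dots,1\}$. Let $\mathcal P_h$ be the set of probability measures on $(\Gamma\setminus\{0\})^3$ whose distribution function $F$ satisfies $A\le F\le B$ on $\Gamma^3$. This set is compact. It is non-empty because we can restrict a member of $\F_3(A,B)$ to the grid. We write points as $(x,\y)$ with $\y=(y_1,y_2)$.

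\subsection{On blocked mass}

Fix $\mu\in\mathcal P_h$ and $a<b$ in $\Gamma$. An atom $(x,\y)$ of $\mu$ is \emph{blocked in $[a,b]$} if there are grid points $(x',\y')$ and $(x'',\y'')$ with
\begin{gather*}
a\le x'<x\le x''\le b,\qquad\y\le\y',\qquad\y\le\y'',\\
F(x',\y')=B(x',\y'),\qquad F(x'',\y'')=A(x'',\y'').
\end{gather*}
We fix such points for each blocked atom. Let $S$ be the set of blocked atoms and put $\varepsilon=L(b-a)$.

\begin{lemma}\label{le:blocked}
The following statements hold.
\begin{itemize}
\item[\textup{(i)}] For every $(x^*,\y^*)\in S$, the atoms of $S$ with $\y\le\y^*$ have total mass at most $2\varepsilon$.
\item[\textup{(ii)}] For every $u\in\II$ and $i\in[2]$, the atoms of $S$ with $y_i\le u\le y_i'$ have total mass at most~$\varepsilon$.
\item[\textup{(iii)}] If $T\subseteq S$ and the points $\y'$ of all atoms of $T$ lie in an axis-parallel square $D$, then $\mu(T)\le8\varepsilon+\lambda|D|$.
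\end{itemize}
\end{lemma}

\begin{proof}
For a blocked atom and $t\in\Gamma$ with $t\ge x'$ we have
\begin{equation}\label{eq:contact}
\mu\bigl(\rint{x',t}\times[\mathbf0,\y']\bigr)=F(t,\y')-F(x',\y')\le B(t,\y')-B(x',\y')\le L(t-x').
\end{equation}
In the same way, the contact with $A$ gives $\mu(\rint{a,x''}\times[\mathbf0,\y''])\le\varepsilon$. The intervals $\rint{a,x''}$ and $\rint{x',b}$ cover $\rint{a,b}$, and (i) follows.

To prove (ii), take $i=1$ and let $T$ be the set of atoms in question. Put $t_0=b$. As long as $T$ has atoms with $x\le t_j$, choose among them one with the largest $y_2$, and let $t_{j+1}<t_j$ be its $x'$. The point $\y'$ of the chosen atom dominates the point $\y$ of every atom of $T$ with $x\le t_j$. By \eqref{eq:contact}, the atoms of $T$ with $t_{j+1}<x\le t_j$ have mass at most $L(t_j-t_{j+1})$. Summing over $j$ gives (ii).

For (iii) we may assume that $\mu(T)>6\varepsilon$. Let $u$ be the least number for which $\mu(T\cap\{y_1\le u\})>3\varepsilon$, and put $T_1=T\cap\{y_1\ge u\}$. Then $\mu(T\setminus T_1)\le3\varepsilon$. Let $(x^*,\y^*)$ be an atom of $T_1$ with the largest $y_2$. By (i) and (ii), some atom of $T\cap\{y_1\le u\}$ satisfies neither $\y\le\y^*$ nor $u\le y_1'$. Call its point $\y'$ simply $\p$. Then $p_1<u$ and $p_2>y_2^*$, so that
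\[
p_1<y_1\quad\text{and}\quad y_2<p_2\qquad\text{for all atoms of }T_1.
\]
Interchanging the coordinates, we obtain a set $T_2$ with $\mu(T\setminus T_2)\le3\varepsilon$ and a point $\q$, again of the form $\y'$, such that $y_1<q_1$ and $q_2<y_2$ on $T_2$. The points $\y$ of the non-empty set $T_1\cap T_2$ thus lie in the interior of $R=[p_1,q_1]\times[q_2,p_2]\subseteq D$.

By monotonicity, $F(b,\p)\ge F(x',\p)=B(x',\p)\ge B(b,\p)-\varepsilon$, and the same holds for $\q$. These are the two vertices of $R$ with negative sign. At the other two we use $F\le B$, and obtain
\[
\mu(T)-6\varepsilon\le V_{F(b,\cdot)}(R)\le V_{B(b,\cdot)}(R)+2\varepsilon\le\lambda|D|+2\varepsilon.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:blocked}
We have $\mu(S)\le(40L+2\lambda)\sqrt{b-a}$.
\end{proposition}

\begin{proof}
Put $N=\lceil(b-a)^{-1/2}\rceil$ and divide $\II^2$ into squares of side $1/N$. First discard the atoms of $S$ with $y_i\le j/N\le y_i'$ for some $i\in[2]$ and $j\in[N]$. By Lemma~\ref{le:blocked}(ii), their mass is at most $2N\varepsilon$. For each remaining atom, $\y$ and $\y'$ lie in the same open square.

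Next, for each $j\in[N]$ choose among the atoms of $S$ with $y_1\ge j/N$, if there are any, an atom $(x^*,\y^*)$ with the largest $y_2$. Discard all atoms with $\y\le\y^*$. By Lemma~\ref{le:blocked}(i), this removes mass at most $2N\varepsilon$ in total.

Of two remaining atoms in different columns of squares, the left one has the larger $y_2$. So the difference between the column index and the row index is different for any two occupied squares, and there are at most $2N$ such squares. Applying Lemma~\ref{le:blocked}(iii) to each of them gives
\[
\mu(S)\le4N\varepsilon+2N(8\varepsilon+\lambda N^{-2})\le(40L+2\lambda)\sqrt{b-a}.\qedhere
\]
\end{proof}

\subsection{Spreading the mass}

\begin{proposition}\label{pr:holder}
Let $\mu\in\mathcal P_h$ minimize the sum of the squares of all point masses of its three marginals. Then each marginal gives mass at most $(240L+12\lambda)\sqrt\delta$ to every interval $\rint{s,s+\delta}$ with endpoints in $\Gamma$.
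\end{proposition}

\begin{proof}
It is enough to treat the first marginal $\rho$. Choose $I=\rint{s,s+\delta}$ so that $\rho(I)/\sqrt\delta$ is maximal, and put $m=\rho(I)$, $a=s-4\delta$ and $b=s+5\delta$. If $a<0$, then $m\le B(s+\delta,1,1)\le5L\delta$. If $b>1$, then $m\le1-A(s,1,1)\le5L\delta$. So assume that $[a,b]\subseteq\II$.

By maximality, each of the intervals $\rint{a,s}$ and $\rint{s+\delta,b}$ has mass at most $2m$. They therefore contain grid points $x^-$ and $x^+$, respectively, of mass at most $\eta=mh/(2\delta)$. The grid points $x\in I$ with $\rho(\{x\})>\eta$ carry mass at least $m/2$.

Let $(x,\y)$ be an atom with such an $x$. Moving a small part of its mass to $(x^-,\y)$ decreases the minimized sum, since the other two marginals do not change. The move raises $F$ exactly at the points $(x',\y')$ with $x^-\le x'<x$ and $\y'\ge\y$. By minimality, $F=B$ at one of these grid points. Likewise, moving mass to $(x^+,\y)$ shows that $F=A$ at a grid point $(x'',\y'')$ with $x\le x''<x^+$ and $\y''\ge\y$. Hence the atom is blocked in $[a,b]$, and Proposition~\ref{pr:blocked} yields $m/2\le(40L+2\lambda)\sqrt{9\delta}$.
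\end{proof}

\section{Construction of smooth bounds with irregular members}\label{se:examples}

\subsection{From local constraints to the unit cube}

We first show that the bounds need only be prescribed locally, and that their monotonicity can be ignored.

\begin{definition}
A \emph{system of order $k\ge2$} on $\RR^n$ consists of a grounded $k$-increasing function $c\colon\RR^n\to\RR$, a compact set $E$, and smooth functions $a,b$ on a neighborhood of $E$ with $a\le c\le b$ there. For $2\le j\le k$, a \emph{$j$-solution} of the system is a grounded $j$-increasing function $u$ on a cube containing $E$ such that $a\le u\le b$ on $E$.
\end{definition}

If $E$ is a finite union of disjoint compact sets, then $a$ and $b$ can be specified separately near each of them.

\begin{lemma}\label{le:transfer}
For every system of order $k$ there are smooth standardized functions $A\le B$ with $\F_k(A,B)\ne\emptyset$ such that, for $2\le j\le k$, every $C\in\F_j(A,B)$ yields a $j$-solution
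\[
u(\x)=Z\,C\bigl(\varphi_1(x_1),\dots,\varphi_n(x_n)\bigr)-\ell(\x).
\]
Here $Z>0$, the function $\ell$ is affine, and the $\varphi_i$ are smooth with positive derivatives; none of them depends on $C$. If $c$ is locally Lipschitz, then $A$ and $B$ can be chosen to be semicopulas.
\end{lemma}

\begin{proof}
Choose $T$ such that $E\subseteq\opint{-T,T}^n$ and $c$ vanishes when some $x_i\le-T$. Put $Q=[-T-1,T+1]^n$. Compose each variable of $c$ with a smooth increasing function which is the identity up to $T$ and constant near $T+1$. Now $c$ is locally constant near the set $E_0$ formed by the lower faces and the top vertex of $Q$.

If $c$ is locally Lipschitz, we make one more change. Let $c_i$ be the marginals of $c$ on $Q$. Take smooth increasing functions $\gamma$ and $\psi$, both constant near $T+1$, such that $\gamma$ vanishes near $-T-1$, each $\gamma-c_i$ is increasing, $\psi$ vanishes up to $T$, and $\psi(T+1)=1$. Add to $c$ the grounded $n$-increasing function
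\[
\sum_i(\gamma-c_i)(x_i)\prod_{l\ne i}\psi(x_l).
\]
This makes $c$ smooth near the $n$ edges through the top vertex, and we include these edges in $E_0$. Neither change affects $c$ near $E$.

Since $c$ is bounded on $Q$, a partition of unity gives smooth functions $\tilde a\le c\le\tilde b$ on $Q$ which agree with $a,b$ on $E$ and with $c$ near $E_0$. Identify $Q$ affinely with $[\frac12,1]^n$ and extend the three functions by zero to $\II^n$. Let $v$ be smooth and increasing with $v(0)=0$, $v'(0)>0$ and $v=1$ on $[\frac12,1]$. The function
\[
C_0(\x)=(x_1+\dots+x_n)\,v(x_1)\cdots v(x_n)
\]
is grounded and $n$-increasing, and it is affine on $Q$. For large $K$ and $Z=Kn+c(\mathbf1)$, the functions
\[
A=(KC_0+\tilde a)/Z\qquad\text{and}\qquad B=(KC_0+\tilde b)/Z
\]
are standardized, and $(KC_0+c)/Z\in\F_k(A,B)$. If $C\in\F_j(A,B)$, then the restriction of $ZC-KC_0$ to $Q$ is a $j$-solution, because affine functions give volume zero to $j$-boxes for $j\ge2$.

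In the Lipschitz case, $A$ and $B$ have the same marginals, and these have positive derivatives on $\II$. Composing with their inverses turns $A$ and $B$ into smooth semicopulas.
\end{proof}

\subsection{A discontinuous density}

\begin{proposition}\label{pr:density}
There is a system of order $2$ on $\RR^2$, with $c$ locally Lipschitz, none of whose $2$-solutions has a continuous density.
\end{proposition}

\begin{proof}
The function
\[
c(x,y)=4\int_0^{x_+}\max\{-t,\min\{y,t\}\}\,dt-y|y|
\]
is $2$-increasing, locally Lipschitz and positively homogeneous of degree two. It equals $xy$ on the lines $y=\pm x$. By compactness of the unit circle, for large $K$,
\begin{equation}\label{eq:quad}
\tfrac12xy-K(x-y)^2\le c(x,y)\le\tfrac12xy+K(x+y)^2.
\end{equation}
Let $E$ consist of $[-\frac14,\frac14]^2$ and the four vertices of $R=[-1,0]\times[-1,1]$. Near the square we use the bounds \eqref{eq:quad}. Near $(-1,\pm1)$ we take $a=b=c$. Near $(0,\pm1)$, where $c=\pm(2x_+^2-y^2)$, we take $a=\mp y^2-2x^2$ and $b=\mp y^2+2x^2$.

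To make $c$ grounded, add to $a$, $b$ and $c$ an affine function which makes $c$ non-negative and increasing on $[-3,3]^2$. Then truncate both variables of $c$ to $[-3,3]$ and multiply by $\phi(x)\phi(y)$, where $\phi$ rises smoothly from $0$ at $-3$ to $1$ at $-2$.

Every $2$-solution $u$ satisfies $V_u(R)=V_c(R)=0$. By \eqref{eq:quad} it also satisfies $V_u([-r,r]^2)\ge2r^2$ for $r\le\frac14$. A continuous density would thus be both $0$ and at least $\frac12$ at the origin.
\end{proof}

\subsection{Prescribing a Lipschitz section}

For $i\ge0$ put $t_i=1/(i+1)$. Let $S_i$ be a smooth increasing function which passes from $0$ to $1$ in the middle third of $[t_{i+1},t_i]$. We take all $S_i$ to be rescaled copies of one function, so that their derivatives of any fixed order grow polynomially in $i$. The functions $\psi_0=S_0$ and $\psi_i=S_i-S_{i-1}$ form a partition of unity on $\opint{0,\infty}$, with $\psi_i=1$ near $t_i$. For a summable array $w=(w_{ir})_{i,r\ge0}$ we put
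\begin{equation}\label{eq:interp}
\langle w\rangle(y,z)=\sum_{i,r}w_{ir}\,\psi_i(y)\psi_r(z)=\sum_{i,r}\Box w_{ir}\,S_i(y)S_r(z),
\end{equation}
where $\Box w_{ir}=w_{ir}-w_{i+1,r}-w_{i,r+1}+w_{i+1,r+1}$.

\begin{proposition}\label{pr:section}
Let $\theta\colon\RR\to\RR$ be bounded and Lipschitz. There are a constant $\kappa$ and a system of order $3$ on $\RR^3$, with $E=\II^3$ and $c$ locally Lipschitz, such that
\[
c(x,y,z)=\kappa(x+3)+\theta(x)\qquad\text{for }x\ge-1,\quad\tfrac13\le y\le\tfrac13+\tfrac1{20},\quad z\ge1,
\]
and every $2$-solution satisfies $u(x,\frac13,1)=\kappa(x+3)+\theta(x)$ for all $x\in\II$.
\end{proposition}

\begin{proof}
Put $\theta_0=\theta$, and for $j\ge1$ let $\theta_j$ be $\theta$ minus its mollification at scale $1/j$. The functions $\theta_j$ are uniformly Lipschitz and tend to $0$ uniformly. Put $d_j=(-2)^{-j}\theta_j$. Then
\begin{equation}\label{eq:smoothpart}
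d_j+2d_{j+1}=(-2)^{-j}(\theta_j-\theta_{j+1})
\end{equation}
is smooth, and its derivative of order $m$ is $O(2^{-j}(j+1)^m)$.

\emph{The array.} In the following, intervals are intervals of integers. For $j\ge0$ and $l\in\{2j,2j+1\}$ define the vertical and horizontal \emph{strips}
\begin{align*}
X_j&=[5j+1,5j+4]\times[(8j-8)_+,8j+8],\\
Y_l&=[5j,5j+10]\times[4l+1,4l+3].
\end{align*}
Each of $Y_{2j}$ and $Y_{2j+1}$ crosses $X_j$ and $X_{j+1}$ in a block of $4\times3$ points, and there are no other intersections. We \emph{mark} the four corners of each strip. In each crossing we also mark two points $(i,4l+1)$ and $(i+1,4l+2)$, where
\[
i=\begin{cases}
5j+1&\text{in }X_j\cap Y_{2j},\\
5j+2&\text{in }X_j\cap Y_{2j+1},\\
5j+8&\text{in }X_{j+1}\cap Y_{2j}\text{ and in }X_{j+1}\cap Y_{2j+1}.
\end{cases}
\]
Let $w=w(x)$ be the sum of the following arrays, each extended by zero:
\begin{itemize}
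\item on $X_j$, the array with values $0,d_j,2d_j,0$ in its four columns;
\item on $Y_{2j}$ and on $Y_{2j+1}$, the array with values $0,2d_{j+1},0$ in its three rows;
\item on each crossing, the constant array which makes $w$ vanish at the first marked point.
\end{itemize}
On any given strip, each of these arrays depends on the column alone or on the row alone. Hence $\Box w=0$ on every unit cell of every strip. At each marked point, $w$ is either $0$ or a function \eqref{eq:smoothpart}. Finally, with $j=\lfloor i/5\rfloor$, we have $w_{ir}=0$ unless $|r-8j|\le16$, and
\begin{equation}\label{eq:decay}
\|w_{ir}\|_\infty=o(2^{-j}),\qquad\Lip w_{ir}=O(2^{-j}).
\end{equation}

\emph{The system.} Let $\phi$ be smooth and increasing, equal to $0$ for $x\le-2$ and to $1$ for $x\ge-1$. Put
\begin{align*}
P(y,z)&=\sum_{i,r}\bigl(\|\Box w_{ir}\|_\infty+\Lip\Box w_{ir}\bigr)S_i(y)S_r(z),\\
c(x,\cdot)&=\phi(x)\bigl((x+3)P+\langle w(x)\rangle\bigr).
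\end{align*}
By \eqref{eq:interp}, the coefficient of $S_i(y)S_r(z)$ in $c$ is a non-negative increasing function of $x$, and it vanishes for the cells of the strips. Thus $c$ is grounded and $3$-increasing. It is locally Lipschitz by \eqref{eq:decay}. Since $w_{2,0}=\theta$, it has the stated form with $\kappa=P(\frac13,1)$.

Let $w^\pm_{ir}=w_{ir}$ at marked points and $w^\pm_{ir}=\pm\|w_{ir}\|_\infty$ elsewhere. For $x>-1$ put
\[
a=(x+3)P+\langle w^-\rangle\qquad\text{and}\qquad b=(x+3)P+\langle w^+\rangle.
\]
Then $a\le c\le b$. The series defining $P$ and $\langle w^\pm\rangle$ converge uniformly with all derivatives, since $2^{-j}$ dominates every polynomial in $j$. So $a$ and $b$ are smooth.

\emph{The solutions.} Let $u$ be a $2$-solution, fix $x\in\II$, and put $e_{ir}=(u-c)(x,t_i,t_r)$. This array vanishes at the marked points, and $|e_{ir}|\le2\|w_{ir}\|_\infty$. The rectangle corresponding to a strip has $c$-volume zero, and hence $u$-volume zero, because its corners are marked. As $u$ is $2$-increasing, each of its cells has $u$-volume zero. So $\Box e=0$ on the cells of the strips.

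Consequently, the three horizontal increments $D_{j,1},D_{j,2},D_{j,3}$ of $e$ in $X_j$ do not depend on the row. Their sum is zero because $e$ vanishes at the corners. Likewise, the increment $G_l$ of $e$ from the first to the second row of $Y_l$ does not depend on the column. The marked pairs give
\[
D_{j,1}=-G_{2j}=D_{j+1,3}\qquad\text{and}\qquad D_{j,2}=-G_{2j+1}=D_{j+1,3}.
\]
Hence $D_{j,3}=-2D_{j+1,3}$ for all $j$. But $D_{j,3}=o(2^{-j})$ by \eqref{eq:decay}, so all these increments vanish. In particular, $e_{2,0}=e_{1,0}+D_{0,1}=0$, as required.
\end{proof}

\subsection{The exponent $1/2$}

The next construction converts a deficit of size $\tau^2$ in the prescribed section into about $1/\tau$ separate masses, each of order $\tau^2$.

\begin{proposition}\label{pr:half}
There is a system of order $3$ on $\RR^3$ none of whose $3$-solutions is H\"older continuous with an exponent greater than $1/2$.
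\end{proposition}

\begin{proof}
For $j\ge1$ put $\tau_j=25^{-j}$ and $I_j=[\frac1{j+2},\frac1{j+2}+\tau_j^2]$. Let $r_j$ be $0$ to the left of $I_j$, $1$ to the right of it, and linear in between. The gaps between the intervals have length of order $j^{-2}$. Hence there is a smooth increasing function $\tau$ with $\tau=0$ for $x\le0$ and $\tau=\tau_j$ on $I_j$.

Start with the system of Proposition~\ref{pr:section} for $\theta=-\sum_j\tau_j^2r_j$. Let $\alpha$ and $\beta$ be $20(y-\frac13)$ and $z-2$, both truncated to $\II$. Put $\sigma=\alpha+\beta-1$ and $\Sigma=\{(y,z)\mid\frac14\le\alpha,\beta\le\frac34\}$. Add to $c$ the function
\[
\sum_jr_j(x)\,\tau_j\,(2\sigma-\tau_j)_+,
\]
which is grounded, $3$-increasing, and zero near $\II^3$. Near $\II\times\Sigma$, the new function $c$ equals $\kappa(x+3)+\Phi(x,\sigma)$, where
\[
\Phi(x,\sigma)=\sum_jr_j(x)\,\tau_j\bigl((2\sigma-\tau_j)_+-\tau_j\bigr).
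\]

Write $\tau=\tau(x)$. Only terms with $\tau_j\le\tau$ occur in this sum. Apart from the largest one, these numbers $\tau_j$ add up to at most $\tau/24$. Therefore
\begin{gather*}
0\le\Phi(x,\tau)=\sum_j2r_j(x)\tau_j(\tau-\tau_j)\le\tfrac12\tau^2+\tfrac1{12}\tau^2,\\
|\Phi(x,\sigma)-\Phi(x,\tau)|\le3\tau|\sigma-\tau|\le\tfrac1{12}\tau^2+27(\sigma-\tau)^2.
\end{gather*}
This gives the smooth bounds
\begin{equation}\label{eq:b1}
-\tfrac1{12}\tau^2-27(\sigma-\tau)^2\le\Phi\le\tfrac23\tau^2+27(\sigma-\tau)^2.
\end{equation}
For $x$ near $1$, summing over the indices with $\tau_j<2\sigma$ gives
\begin{equation}\label{eq:b2}
\theta(1)\le\Phi\le\theta(1)+5\sigma^2.
\end{equation}
We enlarge $E$ by $[0,\frac12]\times\Sigma$ with the bounds \eqref{eq:b1} and by $\{1\}\times\Sigma$ with the bounds \eqref{eq:b2}, adding $\kappa(x+3)$ in both cases.

Let $u$ be a $3$-solution and $\p=(\frac13,1)$. Suppose that $\q\in\Sigma$ has $\sigma(\q)=0$. Since $\q\ge\p$, the difference $u(x,\q)-u(x,\p)$ is non-negative and increasing in $x$. It vanishes at $x=1$ by \eqref{eq:b2} and Proposition~\ref{pr:section}, and hence for all $x\in\II$.

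Fix $j$ and let $\Delta(\q)$ be the increment of $u(\cdot,\q)$ over $I_j$. The function $\Delta$ is non-negative and supermodular. For $\q\in\Sigma$, the preceding paragraph and \eqref{eq:b1} show that
\[
\Delta(\q)=\Delta(\p)=(\kappa-1)\tau_j^2\quad\text{if }\sigma(\q)=0,\qquad
\Delta(\q)\ge(\kappa-\tfrac34)\tau_j^2\quad\text{if }\sigma(\q)=\tau_j.
\]
Let $N=\lfloor1/(2\tau_j)\rfloor$, and for $i\in[N]$ let $\q_i\in\Sigma$ be the point with $\alpha=\frac14+i\tau_j$ and $\beta=\frac34-(i-1)\tau_j$. Then $\sigma(\q_i)=\tau_j$ and $\sigma(\q_i\wedge\q_{i+1})=0$. Repeated use of supermodularity gives
\[
\Delta(\q_1\vee\q_N)\ge\sum_{i=1}^N\Delta(\q_i)-\sum_{i=1}^{N-1}\Delta(\q_i\wedge\q_{i+1})\ge\Delta(\p)+\tfrac14N\tau_j^2\ge\tfrac1{12}\tau_j.
\]
As $I_j$ has length $\tau_j^2$, the claim follows.
\end{proof}

\subsection{Forcing a jump in four variables}

The cases $k=3$ and $k=4$ need different systems. We write points of $\RR^4$ as $(x,\y)$.

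\begin{proposition}\label{pr:jump3}
There are a system of order $3$ on $\RR^4$, a point $\p_0\in\RR^3$ and a constant $\kappa$ such that every $3$-solution satisfies $u(x,\p_0)=\kappa$ for $-1\le x<0$ and $u(x,\p_0)=\kappa+2$ for $0<x\le1$.
\end{proposition}

\begin{proof}
Let $D=\{-2,0\}\cup\{\pm2^{-j}\mid j\ge0\}$. The function $W(\alpha,\beta,\gamma)=(\alpha+\beta+\gamma)_+$ is grounded and $2$-increasing on $[-2,1]^3$, and so is its multilinear interpolation from the grid $D^3$. Let $G\colon\RR^3\to\RR$ be this interpolation composed in each variable with the increasing function
\[
\chi(t)=\sum_{j\ge0}2^{-j-1}\bigl(S_j(t)-S_j(-t)\bigr)-S_0(-t-1).
\]
Note that $\chi(0)=0$ and $\chi(\pm t_j)=\pm2^{-j}$. We have $G=\sum_RV_W(R)S_R$, where $R$ runs through the cells of the grid and $S_R$ is the product of the three corresponding smooth increasing steps. Since $W$ is $1$-Lipschitz, $|V_W(R)|$ is at most four times the shortest side of $R$. So the series converges uniformly with all derivatives. The same is true of $H=\sum_R|V_W(R)|S_R$.

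The functions $H$ and $G+H$ are $3$-increasing, and $G$ is $2$-increasing. Hence
\[
c(x,\y)=1_{\{x\ge0\}}G(\y)+1_{\{x\ge-2\}}H(\y)
\]
is grounded and $3$-increasing.

Since $0\le G(\y)\le\sum_i\chi(y_i)_+$, all derivatives of $G$ vanish at $\mathbf0$. The derivatives of $\zeta(x,\y)=S_0(2x/|\y|)$ grow at most polynomially in $1/|\y|$. Therefore
\[
a=H+\zeta(x,\y)\,G\qquad\text{and}\qquad b=H+\bigl(1-\zeta(-x,\y)\bigr)G
\]
extend smoothly to $\y=\mathbf0$. For $x>-2$ we have $a\le c\le b$, with equality if $|x|\ge|\y|/2$. Take $E=[-1,1]^4$.

Let $u$ be a $3$-solution. Then $u(-1,\cdot)=H$ and $u(1,\cdot)=G+H$ on $[-1,1]^3$. Fix $x\in[-1,1]$ and put $g=u(x,\cdot)-H$. Both $g$ and $G-g$ are non-negative and $2$-increasing. Thus $g$ vanishes wherever $G$ does, and $V_g(R)=0$ for each $2$-box with $V_G(R)=0$.

Label the points with coordinates in $\{0,\pm t_0,\pm t_1,\dots\}$ by their images under $\chi$, and let $t=2^{-j-1}$. Rectangles on which $\alpha+\beta+\gamma\ge0$ have $G$-volume zero, so
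\[
g(2t,0,0)-g(2t,0,-2t)=g(2t,t,0)-g(2t,t,-2t)=g(t,t,0)-g(t,t,-2t).
\]
As $g(2t,0,-2t)=g(t,t,-2t)=0$, we get $g(2t,0,0)=g(t,t,0)$. In the same way, $g(0,2t,0)=g(t,t,0)$, and so
\[
g(2t,2t,0)=g(2t,0,0)+g(0,2t,0)=2g(t,t,0).
\]
In the original coordinates, this says that $g/G$ has the same value at all points $\p_j=(t_j,t_j,0)$. If $x\ne0$, then $|x|\ge|\p_j|/2$ for large $j$. So this value is $0$ for $x<0$ and $1$ for $x>0$. Since $G(\p_0)=2$, the claim holds with $\kappa=H(\p_0)$.
\end{proof}

\begin{proposition}\label{pr:jump4}
There is a system of order $4$ on $\RR^4$ with no continuous $4$-solution.
\end{proposition}

\begin{proof}
Put $\sigma=y_1+y_2+y_3$. Let $\nu$ be a finite measure on the plane $\sigma=0$ whose density in the coordinates $(y_1,y_2)$ is smooth, compactly supported and equal to $1$ near the origin. Let $G$ be its distribution function, and choose $T$ so that $\opint{-T,T}^3$ contains its support. Near the origin we have $G=\frac12\sigma_+^2$. The bivariate marginals of $\nu$ have smooth densities, so $G$ is smooth near the boundary of $[-T,T]^3$.

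Put $c=1_{\{x\ge0\}}G(\y)$. Let $\tau(x)=e^{-1/x}$ for $x>0$ and $\tau(x)=0$ otherwise. Near a small cube $E_1=[-\eta,\eta]^4$ we take
\[
a=\tfrac12\sigma^2-(\sigma-\tau(x))^2\qquad\text{and}\qquad b=(\sigma-\tau(-x))^2.
\]
If $x<0$ or $\sigma<0$, then $a\le0=c\le b$. Otherwise $a\le\frac12\sigma^2=c\le\sigma^2=b$. Let $E_2$ consist of the lower faces of $[-T,T]^4$ and of its points with $x=T=\max_iy_i$. Near $E_2$ we take $a=b=c$, and we put $E=E_1\cup E_2$.

Suppose that $u$ is a continuous $4$-solution. Then $u(x,\cdot)$ is the distribution function of a measure $\nu_x$ on $[-T,T]^3$, and $\nu_x$ increases with $x$. The measure $\nu_T$ has the same bivariate marginals as $\nu$. These determine the integral of $\sigma^2$, so $\nu_T$ is concentrated on the plane $\sigma=0$ and equals $\nu$. In particular, $\nu_x\le\nu$ for $x\le T$.

Let $x\ne0$ be small, and let $\y\in[-\eta,\eta]^3$ satisfy $\sigma(\y)=\tau(|x|)$. If $x<0$, the bound $b$ shows that the lower orthant of $\y$ is $\nu_x$-null. If $x>0$, the bound $a$ shows that it is $(\nu-\nu_x)$-null. Finitely many such orthants cover $U=\{\sigma=0\}\cap[-\frac\eta2,\frac\eta2]^3$. Thus $\nu_x(U)=0$ for small $x<0$ and $\nu_x(U)=\nu(U)>0$ for small $x>0$. So $u(\cdot,T,T,T)$ jumps at $0$, a contradiction.
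\end{proof}

\begin{remark}
Apply Lemma~\ref{le:transfer} to the trivariate function $G$ of the last proof, with $a=b=G$ near the boundary $E$ of $[-T,T]^3$. Every continuous $3$-solution equals $G$ on that cube. We obtain smooth trivariate semicopulas which enclose copulas, but no absolutely continuous one. So even the existence of a density in Theorem~\ref{th:pos}(i) does not extend to three variables.
\end{remark}

\section{Proofs of the main theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
The first assertion of (i) is Proposition~\ref{pr:biv}. Its hypotheses remain true when $\lambda$ is increased. The operator $\E^-_{3\lambda+4}\E^+_\lambda\E^-_\lambda$ does not increase uniform distances, and it fixes any given smooth function once $\lambda$ is large. So for continuous $C$, the members $\widehat C$ converge uniformly to $C$ as $\lambda\to\infty$.

Assertion (ii) is Proposition~\ref{pr:lip}.

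For (iii), apply Proposition~\ref{pr:holder} with $h=2^{-j}$. By \eqref{eq:marg}, the resulting distribution functions satisfy the required estimate on their grids. A subsequence converges at all dyadic points, and the limit extends to a function $C$ on $\II^3$ satisfying the same estimate. By continuity, $C$ is $3$-increasing and lies between $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
The solution $u$ in Lemma~\ref{le:transfer} inherits from $C$ each of the regularity properties in question. Hence (i) and (iii) follow from Propositions~\ref{pr:density} and~\ref{pr:half}. For $n=3$, assertion (ii) follows from Proposition~\ref{pr:section} with $\theta(x)=\min\{|x-\frac12|,1\}$. The box obtained in this way contains a $3$-increasing function, but no $2$-increasing function of class $\Cl^1$. For $n=4$, assertion (iv) follows from Propositions~\ref{pr:jump3} and~\ref{pr:jump4}. In (i) and (ii) the function $c$ is locally Lipschitz, so the bounds can be taken to be semicopulas.

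To pass from dimension $m\in\{3,4\}$ to dimension $n>m$, multiply both bounds by $x_{m+1}\cdots x_n$. This preserves smoothness, standardized functions and semicopulas. It turns an $m$-increasing member into an $n$-increasing one, and a $3$-increasing member into a $3$-increasing one. Conversely, setting $x_{m+1}=\dots=x_n=1$ in a $k$-increasing member of the new box gives a $\min\{k,m\}$-increasing member of the old one. This proves (ii) for all $n\ge3$. It also proves (iv), starting from Proposition~\ref{pr:jump3} if $k=3$ and from Proposition~\ref{pr:jump4} if $k\ge4$.
\end{proof}

\section{Coherence results}\label{se:coherence}

For regular bivariate bounds, copulas with bounded densities are enough to test coherence and to compute lower expectations of continuous functions.

\begin{theorem}
Let $A\le B$ be bivariate semicopulas such that, for some $\lambda$, $A$ is $\lambda$-semiconvex and $B$ is $\lambda$-semiconcave. Let $\mathcal G$ be the set of copulas of class $\Cl^{1,1}$ between them. Then the following are equivalent:
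\begin{itemize}
\item[\textup{(i)}] the pair $(A,B)$ is $2$-coherent;
\item[\textup{(ii)}] $\mathcal G\ne\emptyset$, $A=\inf\mathcal G$ and $B=\sup\mathcal G$.
\end{itemize}
Moreover, for every continuous $f\colon\II^2\to\RR$, the infimum of $\int f\,dC$ over $\F_2(A,B)$ equals its infimum over $\mathcal G$.
\end{theorem}

\begin{proof}
All members of $\F_2(A,B)$ are copulas and hence continuous. By Theorem~\ref{th:pos}(i), the set $\mathcal G$ is uniformly dense in $\F_2(A,B)$. This gives the equivalence. The last assertion follows because uniform convergence of copulas implies weak convergence of their measures.
\end{proof}

A pair which $k$-avoids sure loss becomes $k$-coherent when its bounds are replaced by the envelopes of $\F_k(A,B)$. This correction behaves very differently for $k=2$ and $k=3$.

\begin{theorem}
Let $n\ge2$.
\begin{itemize}
\item[\textup{(i)}] If $\F_2(A,B)\ne\emptyset$ and $B$ is $L$-Lipschitz, then $\sup\F_2(A,B)$ is $L$-Lipschitz.
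\item[\textup{(ii)}] If $n\ge4$, there are smooth standardized functions $A\le B$ with $\F_3(A,B)\ne\emptyset$ for which both $\inf\F_3(A,B)$ and $\sup\F_3(A,B)$ are discontinuous.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:pos}(ii), the supremum in (i) can be taken over $L$-Lipschitz members. For (ii), use the box obtained from Proposition~\ref{pr:jump3}. Along a fixed line segment, all its members agree with the same two-valued step function, except possibly at the jump. So do both envelopes.
\end{proof}

\section*{Concluding remarks}

For bounds of class $\Cl^{1,1}$, the criterion \eqref{eq:L} guarantees more than the existence of a $k$-increasing function. It guarantees a member of class $\Cl^{1,1}$ if $n=2$, a Lipschitz member if $k=2$, and a H\"older continuous member with exponent $1/2$ if $n=k=3$. In all other cases it does not guarantee continuity. The orders of regularity are optimal, while the numerical constants have not been optimized. We do not claim that the bounds in the counterexamples are coherent or that they are quasi-copulas. It remains to be seen how much regularity is gained by assuming coherence, and what the optimal orders are for bounds of class $\Cl^{1,\alpha}$ with $\alpha<1$.

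\begin{thebibliography}{99}

\bibitem{Ber10}
Bernard P (2010) Lasry--Lions regularization and a lemma of Ilmanen. Rend. Semin. Mat. Univ. Padova 124:221--229.

\bibitem{CS04}
Cannarsa P, Sinestrari C (2004) Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control (Birkh\"auser, Boston).

\bibitem{CHH13}
Chen X, Hu P, He S (2013) Preservation of supermodularity in parametric optimization problems with nonlattice structures. Oper. Res. 61:1166--1173.

\bibitem{DO06}
De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17:806--821.

\bibitem{DJ08}
Durante F, Jaworski P (2008) Absolutely continuous copulas with given diagonal sections. Comm. Statist. Theory Methods 37:2924--2942.

\bibitem{FZ10}
Fathi A, Zavidovique M (2010) Ilmanen's lemma on insertion of $C^{1,1}$ functions. Rend. Semin. Mat. Univ. Padova 124:203--219.

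\bibitem{Ilm93}
Ilmanen T (1993) The level-set flow on a manifold. Proc. Sympos. Pure Math. 54, Part~1 (Amer. Math. Soc., Providence), 193--204.

\bibitem{KK01}
Kirchheim B, Kristensen J (2001) Differentiability of convex envelopes. C. R. Acad. Sci. Paris S\'er. I Math. 333:725--728.

\bibitem{KKMOSS}
Klement EP, Kokol Bukov\v{s}ek D, Moj\v{s}kerc B, Omladi\v{c} M, Saminger-Platz S, Stopar N (2023) Coherence and avoidance of sure loss for standardized functions and semicopulas. arXiv:2307.11059.

\bibitem{KPS26}
Ko\v{s}ir T, Perrone E, Stopar N (2026) Dense alternating sign matrices and imprecise copulas. arXiv:2607.06178.

\bibitem{LL86}
Lasry JM, Lions PL (1986) A remark on regularization in Hilbert spaces. Israel J. Math. 55:257--266.

\bibitem{MMPV15}
Montes I, Miranda E, Pelessoni R, Vicig P (2015) Sklar's theorem in an imprecise setting. Fuzzy Sets and Systems 278:48--66.

\bibitem{OS20}
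Omladi\v{c} M, Stopar N (2020) Final solution to the problem of relating a true copula to an imprecise copula. Fuzzy Sets and Systems 393:96--112.

\bibitem{OS22}
Omladi\v{c} M, Stopar N (2022) Multivariate imprecise Sklar type theorems. Fuzzy Sets and Systems 428:80--101.

\bibitem{PVMM16}
Pelessoni R, Vicig P, Montes I, Miranda E (2016) Bivariate $p$-boxes. Internat. J. Uncertain. Fuzziness Knowledge-Based Systems 24:229--263.

\bibitem{Roc70}
Rockafellar RT (1970) Convex Analysis (Princeton University Press, Princeton).

\bibitem{Top78}
Topkis DM (1978) Minimizing a submodular function on a lattice. Oper. Res. 26:305--321.

\bibitem{Wal91}
Walley P (1991) Statistical Reasoning with Imprecise Probabilities (Chapman \& Hall, London).

\end{thebibliography}
\end{document}
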